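# A Direct Proof That Saddle Points Attract Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) descends along a gradient evaluated after a short ascent step. Kim, Park, Choi and Lee proved that a nondegenerate saddle point with one negative Hessian eigenvalue $\lambda_1$ attracts SAM when the radius satisfies $\rho>-1/\lambda_1$. Their proof computes a Jacobian and leaves the nonlinear dynamics to the principle of linearized stability. In this paper, we prove the full theorem in a few lines without any stability theorem, by showing that the Euclidean distance to the saddle point decreases. The argument covers every index and gives an exponential rate. It also adapts to the discrete algorithm and to the normalized SAM flow, which has no Jacobian at the saddle point. Finally, we derive the accompanying diffusion formula without the Fokker–Planck equation and identify the drift to which it belongs.

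## 1. Introduction

Optimizers for deep networks are often designed to favor flat regions of the loss. A widely used example is *sharpness-aware minimization* (SAM) of Foret et al. (2021). Its ascent step has a side effect: SAM can settle at a saddle point that gradient descent (GD) would leave.

The main theorem of Kim et al. (2026, Theorem 1) explains this effect by showing that a large enough radius turns the saddle point into an attractor. The printed proof is brief because it ends once the Jacobian is found to have negative eigenvalues. The passage from those eigenvalues to the trajectories of a nonlinear system is supplied by general stability theory.

In this paper, we show that this theory can be dropped with nothing put in its place. The SAM vector field points into every small Euclidean ball around the saddle point, and one inner product verifies it. Our contributions are the following:

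- We prove the attractor theorem for general losses from the definition of the Hessian and its diagonalization. The entire argument is the first proof in Appendix A.
- We apply the same distance argument to the discrete iteration and to the normalized flow.
- We give a short derivation of SAM diffusion that compares SAM with stochastic gradient descent (SGD) at all times.

The first item is the purpose of the paper and does not depend on the other two.

## 2. Background

Let $\ell:\mathbb R^n\to\mathbb R$ be a $C^2$ loss. For a radius $\rho>0$ and a learning rate $\eta>0$, the perturbed weight and the SAM update are

$$
w^p=w+\rho\nabla\ell(w),\qquad w^{+}=w-\eta\nabla\ell(w^p). \tag{1}
$$

Here $\nabla\ell(w^p)$ is the gradient of $\ell$ evaluated at $w^p$. The attractor theorem of Kim et al. is proved for the corresponding flow,

$$
\frac{dw}{dt}=-\nabla\ell(w^p). \tag{2}
$$

The right-hand side is $C^1$, so each initial point determines a trajectory, which continues for as long as it stays bounded.

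Let $d$ be a critical point of $\ell$, and let $H=\nabla^2\ell(d)$ have eigenvalues $\lambda_1\le\dots\le\lambda_n$. The *index* of $d$ is the number of negative eigenvalues. We call $d$ an *attractor* if, for every neighborhood $U$ of $d$, all trajectories starting close enough to $d$ remain in $U$ and converge to $d$.

Throughout, $d$ is *nondegenerate*, meaning that no $\lambda_j$ is zero. Kim et al. impose this assumption at the start of their Appendix A. Our Appendix B shows that the theorem fails without it.

## 3. Related Work

The unnormalized update (1) was studied by Andriushchenko and Flammarion (2022). Kaddour et al. (2022) reported experiments in which SAM stalls near saddle points.

Descent arguments for (1), such as that of Adly and Le (2026), assume $\rho L<1$, where $L$ is a Lipschitz constant of the gradient. This excludes our regime, in which $\rho L\ge\rho|\lambda_1|>1$. Tan et al. (2025) do use Euclidean distances, to show that two runs of SAM contract toward each other, but for strongly convex losses.

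**Comparison to Kim et al. (2026).** The theorem and the quantities $\lambda_j+\rho\lambda_j^2$ come from their paper, whose proof is the simplest we know of for general losses. It differentiates the vector field, diagonalizes the result at $d$, and tacitly applies the following principle: a zero of a $C^1$ vector field is an attractor if every eigenvalue of the Jacobian there has negative real part.

Textbooks derive this principle from the stable manifold or Hartman–Grobman theorem (Perko, 2001), from a specially constructed inner product (Hirsch and Smale, 1974), or from the Lyapunov matrix equation (Khalil, 2002). We need neither the principle nor any of these constructions. What we retain from the last two approaches is Lyapunov's classical idea of differentiating a squared norm. The simplification is that, for SAM, the given Euclidean norm already works.

**Comparison to Compagnoni et al. (2023).** In work concurrent with the first version of Kim et al., these authors obtain the same threshold by solving (2) explicitly for a quadratic loss. For quadratic losses they also treat the normalized flow by a Lyapunov argument, and they find slower escape than SGD under a different noise model. These results are the closest precedents for our Proposition 1 and Corollary 2. Their explicit solution is very short, but it does not cover the non-quadratic losses allowed in the theorem.

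## 4. Main Results

We first describe the mechanism on a quadratic loss (Section 4.1). We then state the attractor theorem and its variants (Section 4.2), and close with the stochastic setting (Section 4.3).

### 4.1. Radial Behavior of SAM near Saddle Point

The loss is a poor measure of progress toward a saddle point, because it rises along some directions of approach and falls along others. We track the distance instead. For $\ell(w)=\frac12\langle w,Hw\rangle$, the flow (2) satisfies

$$
-\frac12\frac{d}{dt}\|w\|^2=\langle w,Hw^p\rangle=\langle w,Hw\rangle+\rho\|Hw\|^2. \tag{3}
$$

The first term is the one GD has, and it takes both signs. The second is added by the ascent step, and it pulls inward whatever the sign of the curvature.

For example, take $\ell(x,y)=x^2-y^2$. The right-hand side of (3) is $2x^2-2y^2$ for GD and $6x^2+2y^2$ for SAM with $\rho=1$. For a general loss, (3) acquires an error $o(\|w\|^2)$, which cannot overturn a positive definite form.

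### 4.2. Distance to Saddle Point Decreases under SAM

Write

$$
a_j=\lambda_j+\rho\lambda_j^2 .
$$

**Theorem 1 (Attraction).** *Let $d$ be a nondegenerate critical point such that $\rho>-1/\lambda_j$ for every negative eigenvalue $\lambda_j$. Then all $a_j$ are positive. For each $0<c<\min_j a_j$ there is $R>0$ such that every trajectory of (2) with $\|w(0)-d\|<R$ exists for all $t\ge0$ and satisfies*

$$
\|w(t)-d\|\le e^{-ct}\,\|w(0)-d\|. \tag{4}
$$

*In particular, a nondegenerate index-one saddle point is an attractor whenever $\rho>-1/\lambda_1$.*

*Proof.* See Appendix A. ∎

The last sentence is Theorem 1 of Kim et al., and the general statement includes the extension to higher index that they note after it.

Neither the threshold nor the range of rates can be improved beyond the stated endpoints. On a quadratic loss, the $j$-th eigencoordinate is multiplied by exactly $e^{-a_jt}$. Attraction therefore fails for $\rho\le-1/\lambda_1$, and (4) fails for $c>\min_j a_j$.

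The algorithm itself behaves in the same way.

**Corollary 1 (Discrete SAM).** *Under the assumptions of Theorem 1, let $0<\eta<2/\max_j a_j$. Then there is $q<1$ such that the update (1) satisfies $\|w^+-d\|\le q\|w-d\|$ on a ball around $d$. Iterates starting in this ball converge to $d$ geometrically.*

*Proof.* See Appendix A. ∎

The original form of SAM uses a perturbation of fixed length $r$. Its flow is

$$
\frac{dw}{dt}=-\nabla\ell\!\left(w+r\frac{\nabla\ell(w)}{\|\nabla\ell(w)\|}\right). \tag{5}
$$

Kim et al. remark that the effective radius $r/\|\nabla\ell(w)\|$ is large near a saddle point, which suggests attraction. The linearization principle does not apply to (5), since the vector field is not even defined at $d$. The distance argument still works.

**Proposition 1 (Normalized SAM).** *Let $d$ be any nondegenerate critical point and let $\mu=\min_j|\lambda_j|$. For every sufficiently small $r>0$ there is $R>0$ such that each trajectory of (5) with $0<\|w(0)-d\|<R$ reaches $d$ within time $2\|w(0)-d\|/(r\mu)$.*

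*Proof.* See Appendix A. ∎

### 4.3. SAM Diffusion without the Fokker–Planck Equation

Following Xie et al. (2022), Kim et al. model mini-batch training near $d$ with two approximations. The loss is replaced by its second-order Taylor polynomial, and the gradient noise covariance by $|H|/B$. Here $B$ is the batch size, $H=Q\,\mathrm{diag}(\lambda_j)Q^T$ with $Q$ orthogonal, and $|H|=Q\,\mathrm{diag}(|\lambda_j|)Q^T$. We take this model as given and consider

$$
dw=-H(I+\rho H)^k(w-d)\,dt+\Big(\frac{\eta}{B}|H|\Big)^{1/2}dW_t,\qquad w(0)=d, \tag{6}
$$

where $W$ is a standard Brownian motion and $k\in\{1,2\}$.

The two values of $k$ correspond to two different gradients. Since $w^p-d=(I+\rho H)(w-d)$ in this model, the gradient of $\ell$ evaluated at $w^p$ gives $k=1$. This is the drift of (2). The gradient of the composite map $w\mapsto\ell(w^p)$ gives $k=2$, and this is the drift computed in the diffusion proof of Kim et al.

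**Theorem 2 (Diffusion).** *Let $b_j=\lambda_j(1+\rho\lambda_j)^k$. The solution of (6) has law $\mathcal N\big(d,\,Q\,\mathrm{diag}(\sigma_j^2(t))Q^T\big)$, where*

$$
\sigma_j^2(t)=\frac{\eta|\lambda_j|}{B}\int_0^t e^{-2b_js}\,ds. \tag{7}
$$

*Proof.* See Appendix A. ∎

For $b_j\ne0$, the integral equals $(1-e^{-2b_jt})/(2b_j)$. With $k=2$, this is exactly Theorem 2 of Kim et al. Leaving the integral unevaluated makes the comparison with SGD, which is the case $\rho=0$, immediate.

**Corollary 2 (Comparison with SGD).** *Let $\rho>0$ and $t>0$. For $k=1$, every $\sigma_j^2(t)$ is strictly smaller than its SGD value. For $k=2$, $\sigma_j^2(t)$ is strictly smaller than its SGD value if and only if $\rho\lambda_j>-2$.*

*Proof.* See Appendix A. ∎

Thus, for the drift that SAM actually uses, the slower escape asserted by Kim et al. holds in this model with no short-time assumption. The choice of $k$ matters. Under the hypothesis of Theorem 1, all variances stay bounded for $k=1$, whereas for $k=2$ they grow exponentially along directions of negative curvature.

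## 5. Limitations and Future Work

The attraction threshold is not new, and our tools are classical. The gain in Theorem 1 is that a proof of about the same printed length as the original is now complete without a stability theorem behind it.

The deterministic results are local. Proposition 1 concerns the flow only, since normalized SAM with a fixed step can oscillate instead of converging (Bartlett et al., 2023). Theorem 2 is exact for the model (6), but we do not estimate how well that model approximates training. We also do not treat the momentum formula in Theorem 3 of Kim et al. Degenerate saddle points, which are common in neural networks, would require information beyond the Hessian.

## 6. Conclusion

Above the threshold $\rho=-1/\lambda_1$, SAM shortens the Euclidean distance to a nearby nondegenerate index-one saddle point at every instant. This follows from the first-order expansion of the gradient, and it proves the attractor theorem in full.

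## Impact Statement

This paper simplifies the analysis of an existing optimizer. We foresee no direct societal effects.

## Appendix A. Proofs

We place the origin at $d$ and write $x_1,\dots,x_n$ for the coordinates of $w$ in an orthonormal eigenbasis of $H$.

### Proof of Theorem 1

Each $a_j=\lambda_j(1+\rho\lambda_j)$ is positive, because its two factors are nonzero and have the same sign.

By the definition of the Hessian, $\nabla\ell(v)=Hv+o(\|v\|)$ as $v\to0$. Taking $v=w$ gives $w^p=w+\rho Hw+o(\|w\|)$, which is $O(\|w\|)$. Taking $v=w^p$ then gives

$$
\nabla\ell(w^p)=Hw+\rho H^2w+o(\|w\|). \tag{8}
$$

Since $c<\min_j a_j$, there is $R>0$ such that

$$
\langle w,\nabla\ell(w^p)\rangle=\sum_j a_jx_j^2+o(\|w\|^2)\ \ge\ c\|w\|^2\qquad\text{for }\|w\|\le R .
$$

While a trajectory lies in this ball,

$$
\frac{d}{dt}\big(e^{2ct}\|w\|^2\big)=2e^{2ct}\big(c\|w\|^2-\langle w,\nabla\ell(w^p)\rangle\big)\le0,
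$$

so $\|w(t)\|\le e^{-ct}\|w(0)\|$. A trajectory with $\|w(0)\|<R$ therefore never reaches the boundary of the ball. Hence it exists and satisfies (4) for all $t\ge0$. ∎

### Proof of Corollary 1

This is the usual local contraction argument (Ortega and Rheinboldt, 1970), again in the Euclidean norm. By (8),

$$
w^+=\big(I-\eta(H+\rho H^2)\big)w+o(\|w\|).
$$

The matrix is diagonal in our orthonormal basis, so its norm is $q_0=\max_j|1-\eta a_j|<1$. For any $q\in(q_0,1)$, we get $\|w^+\|\le q\|w\|$ on a small ball. The update maps this ball into itself, so the bound can be iterated. ∎

### Proof of Proposition 1

Choose $r_0>0$ such that $\|\nabla\ell(v)-Hv\|\le\frac{\mu}{4}\|v\|$ for $\|v\|\le2r_0$, and fix $0<r\le r_0$.

Let $0<\|w\|\le r$. Since $\|Hw\|\ge\mu\|w\|$, the gradient at $w$ is nonzero, and $u=\nabla\ell(w)/\|\nabla\ell(w)\|$ is defined. As $w\to0$,

$$
\langle Hw,u\rangle=\|\nabla\ell(w)\|+o(\|w\|)\ge\mu\|w\|+o(\|w\|).
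$$

Using the symmetry of $H$ and $\|w+ru\|\le\|w\|+r\le2r_0$, we obtain

$$
\langle w,\nabla\ell(w+ru)\rangle\ \ge\ \langle Hw,w+ru\rangle-\frac{\mu}{4}\|w\|\,(\|w\|+r)\ \ge\ \frac34r\mu\|w\|+o(\|w\|).
$$

Hence $\frac{d}{dt}\|w\|\le-r\mu/2$ along (5) on some punctured ball $0<\|w\|<R$. A trajectory starting there has decreasing norm and a maximal time of existence $T\le2\|w(0)\|/(r\mu)$.

If its norm had a positive limit as $t\uparrow T$, the trajectory would stay in a compact annulus on which the vector field is $C^1$, and it would continue past $T$. Thus $w(t)\to0$ as $t\uparrow T$. ∎

### Proof of Theorem 2

The coordinates $\beta_j$ of $Q^TW$ are independent standard Brownian motions. Equation (6) therefore splits into scalar equations of the type studied by Uhlenbeck and Ornstein (1930):

$$
dx_j=-b_jx_j\,dt+\sqrt{\eta|\lambda_j|/B}\;d\beta_j,\qquad x_j(0)=0 .
$$

Multiplying by $e^{b_jt}$ and integrating gives

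$$
x_j(t)=\sqrt{\eta|\lambda_j|/B}\int_0^te^{-b_j(t-s)}\,d\beta_j(s).
$$

The integral of a deterministic square-integrable function $f$ against Brownian motion is a centered Gaussian with variance $\int f^2$. So the $x_j(t)$ are independent centered Gaussians with the variances (7). ∎

### Proof of Corollary 2

The integral in (7) is strictly decreasing in $b_j$, and SGD has $b_j=\lambda_j$. The difference $b_j-\lambda_j$ equals $\rho\lambda_j^2$ for $k=1$ and $\rho\lambda_j^2(2+\rho\lambda_j)$ for $k=2$. ∎

## Appendix B. Additional Example on a Degenerate Saddle Point

Let $\ell(x,y)=-x^2-y^4$. The Hessian at the origin has eigenvalues $-2$ and $0$, so exactly one is negative. The second coordinate of (2) obeys

$$
\frac{dy}{dt}=4y^3(1-4\rho y^2)^3 .
$$

The right-hand side has the sign of $y$ whenever $0<|y|<1/(2\sqrt\rho)$. The origin is therefore not an attractor for any $\rho>0$, and nondegeneracy cannot be removed from Theorem 1.
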